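\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\eb}{\bar{\varepsilon}}
\newcommand{\dm}{\Delta_{\min}}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\dc}{d^{\circ}}
\newcommand{\late}{\mathcal{V}}

\begin{document}
\title{Convergence Time of the Distributed Auction in Dense Ad-Hoc Networks: Limit Laws and the Gain from $\eps$-Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the carrier-sensing auction for time-frequency allocation, a link sees no prices and learns only whether its own bid won. Boyarski, Wang and Leshem bound the length of this auction by $O(N^3)$ iterations for $N$ links, and propose to shorten it by shrinking the bid step while it runs. We ask how much such $\eps$-scaling can gain. For i.i.d.\ Rayleigh fading, many channels and polynomially small steps, we prove that the sum of the steps has a limit law that does not depend on the schedule. With Shannon rates, this sum divided by $N/\ln N$ converges in law to $\sum_{j\ge1}E_j/j^2$, where the $E_j$ are independent unit exponentials. Consequently, a preset schedule that keeps the accuracy guarantee of its smallest step with high probability gains nothing to first order. An adaptive schedule gains at most a factor $\pi^2/6$ relative to the mean of the limit law. When a fixed number of channels is shared by time division and the steps are $O(1/N)$, the sum concentrates at an explicit multiple of $N\ln N$. With a step of order $1/N$, the two regimes take order $N^2/\ln N$ and $N^2\ln N$ iterations, respectively. The cubic bound is tight in the worst case, even with two channels.
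\end{abstract}

\section{Introduction}
Device-to-Device (D2D) links that share a band without a controller must agree on an orthogonal allocation before they can transmit. The distributed auction of Naparstek and Leshem~\cite{NL} achieves this without messages. Each link keeps private bids, carrier sensing selects the highest bidder on each resource, and the losers raise their bids by at least a step $\eps$. The step controls both the accuracy of the allocation and the time lost to coordination.

Boyarski, Wang and Leshem~\cite{BWL} adapt this auction to dense networks, where $N$ links share $K$ channels over $M=N/K$ time slots. They also let the step decay from one iteration to the next, down to a floor $\eps^*$. This differs from classical $\eps$-scaling~\cite{Bert}, which runs a complete auction for each step size and passes the public prices to the next one. In~\cite{BWL} there is a single run and no public price. The classical method makes the dependence on $1/\eps^*$ logarithmic, so it is natural to ask how much of this benefit remains.

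An upper bound cannot answer this question. We therefore determine the convergence time to first order on Rayleigh fading channels. We show that the auction is a coupon collector process in disguise, and that the schedule only sets the speed of its clock. With many channels, nearly all of the time is spent finding the last few free blocks, and the wait for the last one is memoryless. A schedule cannot hurry through this wait without risking that the auction ends while the step is still large.

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:model} and~\ref{sec:protocol} define the network and the auction. Section~\ref{sec:analysis} states and proves the limit laws, Section~\ref{sec:design} applies them to the choice of the schedule, and Section~\ref{sec:conclusion} concludes. Three lemmas are proved in the appendices.

\section{Related Works}
\label{sec:related}
\subsection{Convergence of Auction Algorithms}
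The auction with public prices is due to Bertsekas~\cite{Bert}. For the version with private bids and i.i.d.\ values $q$, \cite[Theorem 4]{NL} bounds the expected number of iterations by $N^2+N^2\Ep[q]/\eps$. The same counting argument gives the cubic bounds in~\cite{ZBLN} and~\cite[Lemma 5]{BWL}. For a variant that keeps only $O(\log N)$ channels per link, \cite[Theorem 5]{NL} states the bound $O(N\log N/\eps)$ for bounded rates. Expected bounds of $O(N\log N)$ iterations are known for unweighted matching on random graphs~\cite{NL2} and for a relaxation of channel allocation~\cite{NZLJ}. All of these are upper bounds. We know of no earlier average-case lower bound or limit law for the weighted auction with private bids, and of no analysis of the gain from scaling within a single run.

\subsection{Deferred Acceptance and Coupon Collecting}
Private ascending bids go back to the salary adjustment process of Crawford and Knoer~\cite{CK}, a form of deferred acceptance. The comparison of random deferred acceptance with coupon collecting is due to Wilson~\cite{Wilson}; see also Knuth~\cite{Knuth}. We use this idea, together with the standard Poisson embedding~\cite{Holst} of the problem of collecting $M$ copies of each coupon~\cite{NS}. Rivera et al.~\cite{RSSS} obtain the mean time $(\pi^2/6)N$ for a parallel coupon collector, and our constant $\pi^2/6$ has the same origin. The distribution in our limit law is classical~\cite{BPY}.

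These results do not give the length of an auction, since almost every bid is placed on a block that the bidder has tried before. Most of our work goes into counting the repeated bids between consecutive new coupons.

\subsection{Contributions}
\begin{enumerate}
\item For fixed $M$ and growing $K$, we obtain the limit law of the sum of the steps, for every schedule with polynomially small steps. For Shannon rates and a constant step, the convergence time is of order $N/(\eps\ln N)$. This is a factor $N\ln N$ below the known bound for the same algorithm, and it is also a lower bound.
\item In this regime we bound the gain from $\eps$-scaling, for both preset and adaptive schedules.
\item For fixed $K$ and growing $M$, we obtain the convergence time with its exact constant. We also show that the worst-case bound of~\cite{BWL} is tight up to a constant factor.
\end{enumerate}

\section{System Model}
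\label{sec:model}
There are $N=KM$ links and $N$ resource blocks $a=(k,m)$, where $k$ is one of $K\ge2$ channels and $m$ is one of $M$ time slots. Link $n$ has the same Quality of Service (QoS) $q_{n,a}=q_{nk}$ on all slots of channel $k$. A network in which all blocks fade independently is the case $M=1$. Under Rayleigh fading,
\begin{equation}
q_{nk}=g(X_{nk}),
\end{equation}
where the power gains $X_{nk}$ are independent unit exponentials. We assume that $g\in C^1[0,\infty)$ and that
\begin{equation}
\label{eq:g}
g'>0,\qquad g'\text{ is nonincreasing},\qquad xg'(x)\text{ is nondecreasing}.
\end{equation}
This covers the Shannon rate $g(x)=\ln(1+\mathsf{snr}\,x)$ and the linear rate $g(x)=x$.

By~\eqref{eq:g}, the density $f$ of $q_{nk}$ satisfies
\begin{equation}
\label{eq:density}
f(g(x))=e^{-x}/g'(x)\le \max(1,x)\,e^{-x}/g'(1).
\end{equation}
Let $F$ be the corresponding distribution function. The gap between the two best channels of a link has density $K(K-1)\int F(u)^{K-2}f(u)f(u+s)\,du$ at $s\ge0$. This density is bounded and continuous. Its value at zero is
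\begin{equation}
\rho_K=\Ep\left[\frac{K-1}{(e^{X^*}-1)\,g'(X^*)}\right],\qquad X^*=\max_k X_{1k}.
\end{equation}
For the linear rate, $\rho_K=1$.

We isolate the coordination phase of~\cite{BWL} by three idealizations. The links know their QoS values. These values are continuous, as in the Rayleigh model of~\cite{NL}, so the service level $\dm$ of~\cite{BWL} acts as a target accuracy. Dithering is used only to break ties.

We write w.h.p.\ for ``with probability tending to one'' and $\Rightarrow$ for convergence in law. The symbols $O_P$ and $o_P$ denote orders in probability. Constants may depend on $g$ and on the fixed parameters.

\section{Protocol Structure of the Distributed Auction}
\label{sec:protocol}
Initially all links are unassigned and all bids $b_{n,a}$ are zero. The profit of block $a$ to link $n$ is $q_{n,a}-b_{n,a}$. Iteration $t=1,2,\ldots$ has two stages.
\begin{enumerate}
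\item Each unassigned link selects a block of highest profit, preferring in a tie a block on which it has not yet bid. It raises its bid on this block by $\eps_t$ plus the difference between its highest and second-highest profits.
\item These links contend for the selected blocks. Each assigned link contends for its current block with its bid unchanged. Every contested block goes to a contender with the highest quantized bid, and the other contenders become unassigned.
\end{enumerate}
The steps satisfy $0<\eps^*\le\eps_t\le\eb$. The quantizer is a fixed nondecreasing map whose cells have width at most $\eb$; in particular, it does not saturate. The steps and all remaining tie-breaks may depend on earlier bids, earlier outcomes and independent randomness. The schedule of~\cite{BWL} is
\begin{equation}
\label{eq:schedule}
\eps_t=\max\{\eps^*,\zeta^{t-1}\dm/4\},\qquad \eps^*=\dm/(8N),\qquad 0<\zeta<1.
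\end{equation}
Let $T$ be the first iteration after which all links are assigned, and let
\begin{equation}
S=\sum_{t=1}^{T}\eps_t .
\end{equation}
For a constant step $\eps$ we have $T=S/\eps$.

\section{Convergence Analysis of the Distributed Auction}
\label{sec:analysis}
Let $E_1,E_2,\ldots$ be independent unit exponentials, and put $\Theta=\sum_{j\ge1}E_j/j^2$. Then $\Ep\Theta=\pi^2/6$ and, by~\cite{BPY},
\begin{equation}
\label{eq:theta}
\Pr(\Theta>y)=2\sum_{j\ge1}(-1)^{j-1}e^{-j^2y},\qquad y>0 .
\end{equation}

\begin{theorem}[Main Theorem]
\label{thm:main}
The following hold for every schedule and tie-breaking rule allowed in Section~\ref{sec:protocol}.
\begin{enumerate}
\item[(a)] If $M$ is fixed, $K\to\infty$, and $\eb\le N^{-\gamma}$ for a fixed $\gamma>0$, then
\begin{equation}
\frac{S}{N\,g'(\ln K)}\Rightarrow\Theta .
\end{equation}
\item[(b)] If $K$ is fixed, $M\to\infty$, and $\eb=O(1/N)$, then
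\begin{equation}
\frac{S}{N\ln N}\to\frac{K-1}{2K\rho_K}\quad\text{in probability}.
\end{equation}
\end{enumerate}
\end{theorem}

The proof has three stages. A deterministic conservation law expresses $S$ through the growth of the bids. The first bids of links on channels are then identified with a coupon collector process. Finally, we compute how much the bids grow per coupon.

\subsection{Conservation of the Bid Increments}
In this subsection we only assume that each link has distinct values on distinct channels. Time $t$ means the end of iteration $t$.

The \emph{level} of link $n$ is its highest profit, $u_n=\max_a(q_{n,a}-b_{n,a})$. Levels never increase. The \emph{depth} of the link is $s_n=\max_kq_{nk}-u_n$. The link has \emph{reached} channel $k$ if $q_{nk}\ge u_n$. It \emph{visits} $k$ when it first bids on a slot of $k$. Let $R(t)$ and $V(t)$ count the reached and the visited pairs $(n,k)$.

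A visited channel is reached, and a channel with $q_{nk}>u_n$ has been visited. Thus a link has at most one channel that is reached but not visited, and that channel has $q_{nk}=u_n$. We call such a link \emph{pending}. The number of pending links is $R-V$. The visits of iteration $t$ are made exactly by the links that are pending and unassigned at time $t-1$.

A block has a holder from its first bid onward. The \emph{price} $p_k$ is the smallest holder's bid over the slots of channel $k$, with $p_k=0$ if some slot is free. No link observes the prices. Let $D_t$ be the number of unassigned links at the start of iteration $t$, which is also the number of free blocks. Define
\begin{equation}
\Phi=\sum_n\Big(\sum_ab_{n,a}-s_n\Big),\qquad
\Psi=\sum_n\Big(M\sum_k(q_{nk}-u_n)^+-s_n\Big).
\end{equation}

\begin{lemma}
\label{lem:basic}
At all times,
\begin{align}
u_n&\ge q_{nk}-p_k-\eb &&\text{for all } n,k, \label{eq:cs1}\\
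u_n&\le q_{nk}-b_{n,a}+\eb\le q_{nk}-p_k+\eb &&\text{if $n$ holds a slot $a$ of $k$}. \label{eq:cs2}
\end{align}
Each raise after a link's first lowers its level by at most $\eb$ and increases the bid by at most $2\eb$. Moreover,
\begin{equation}
\label{eq:conserve}
\Phi(t)-\Phi(t-1)=\eps_tD_t,\qquad 0\le\Phi-\Psi\le\eb MR .
\end{equation}
\end{lemma}
\begin{IEEEproof}
A raise moves the level to the former second-highest profit and increases the bid by $\eps_t$ plus the drop in level. This gives the identity in~\eqref{eq:conserve}. The profit of the raised block ends $\eps_t$ below the new level, so the next drop is at most $\eb$.

Since levels never increase, every block with $b_{n,a}>0$ has profit in $[u_n-\eb,u_n]$. This gives~\eqref{eq:cs2}. It also shows that $b_{n,a}-(q_{n,a}-u_n)$ lies in $[0,\eb]$ on reached channels. On the other channels $b_{n,a}=0$, and the bound on $\Phi-\Psi$ follows. Finally, the quantized bid of the holder of a block is at least every quantized bid placed on it so far. Hence $b_{n,a}\le p_k+\eb$ on the cheapest slot of $k$, which gives~\eqref{eq:cs1}.
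\end{IEEEproof}

While a block is free the levels are bounded below, so~\eqref{eq:conserve} also shows that $T<\infty$. Let $\Pi_k(t)$ be the number of links that have visited $k$. Define the \emph{deficiency}
\begin{equation}
d(t)=\sum_k\big(M-\Pi_k(t)\big)^+ .
\end{equation}
Let $T'$ be the first time with $d=0$, and put $R^*=R(T'-1)$. For a starting time $t_0<T'$ and a sequence $W$, write
\begin{equation}
I[W]=\sum_{t_0<t<T'}\frac{W(t)-W(t-1)}{d(t-1)} .
\end{equation}
The weights $1/d(t-1)$ are nondecreasing and at most one. Summation by parts gives
\begin{equation}
\label{eq:abel}
|I[W]|\le\max_{t_0\le t<T'}|W(T'-1)-W(t)| .
\end{equation}
Number the visits $i=1,2,\ldots$ by iteration, and within an iteration by link index. Let $d_i$ be the deficiency just before visit $i$. Let $\late$ be the set of visits after time $t_0$ with $d_i\ge1$.

\begin{lemma}
\label{lem:deficiency}
A link that has visited a channel with a free slot makes no further visit until that channel is full. Also, $d(t-1)\le D_t$, $T'\le T\le T'+M^2$, and
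\begin{equation}
\label{eq:SPsi}
\Big|\sum_{t_0<t\le T}\eps_t-I[\Psi]\Big|\le3\eb MR^* .
\end{equation}
If at most $B$ links are pending at each time in $[t_0,T')$, then
\begin{equation}
\label{eq:RV}
\Big|I[R]-\sum_{i\in\late}\frac1{d_i}\Big|\le3B .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Call a channel open if it has a free slot. A visitor of an open channel $k$ has level exactly $q_{nk}$. Until $k$ closes, this visitor raises bids only on slots of $k$, at most once on each. This proves the first claim. If an open channel has at least $M$ visitors, one of its first $M$ visitors is unassigned and raises a bid in the next iteration. The channel therefore closes within $M^2$ iterations, and $T\le T'+M^2$.

Let $U_t$ count the unassigned visitors of open channels at the start of iteration $t$. The other visitors of an open channel are exactly its holders. Hence
\[
d(t-1)\le D_t\le d(t-1)+U_t,\qquad \sum_{t<T'}U_t\le MR^* .
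\]
In particular $T'\le T$. By~\eqref{eq:conserve}, $I[\Phi]$ differs from $\sum_{t_0<t<T'}\eps_t$ by at most $\eb MR^*$. By~\eqref{eq:conserve} and~\eqref{eq:abel}, it differs from $I[\Psi]$ by at most the same amount. There are at most $M^2+1\le MR^*$ iterations from $T'$ to $T$. This proves~\eqref{eq:SPsi}.

For~\eqref{eq:RV}, note that $|I[R]-I[V]|\le B$ by~\eqref{eq:abel}. Each iteration $t\in(t_0,T']$ contains at most $B$ visits. For $t<T'$, replacing their weights $1/d(t-1)$ by $1/d_i$ adds at most $B(1/d(t)-1/d(t-1))$, and these terms sum to at most $B$. Iteration $T'$ adds at most $B$.
\end{IEEEproof}

\subsection{Visits as a Coupon Collector Process}
Let $P_1,\ldots,P_K$ be independent unit-rate Poisson processes. Put $\dc(\lambda)=\sum_k(M-P_k(\lambda))^+$, and let $\tau$ be its first zero. Let $\nu_i$ be the number of channels that the link making visit $i$ has not visited before.

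\begin{lemma}
\label{lem:embed}
The auction can be coupled with the processes $P_k$ as follows. Visit $i$ advances a clock $\lambda$ by $\xi_i/\nu_i$, where $\xi_i$ is a unit exponential independent of the past, and the deficiency always equals $\dc(\lambda)$. Thus, if $\lambda_0$ is the clock at time $t_0$,
\begin{equation}
\label{eq:J}
J:=\int_{\lambda_0}^{\tau}\frac{d\lambda}{\dc(\lambda)}=\sum_{i\in\late}\frac{\xi_i}{\nu_id_i}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Condition on the sorted list of values of each link. The channel labels of these lists are independent uniform permutations, and the auction first uses a label at the corresponding visit. Given the past, visit $i$ therefore goes to a uniform choice among $\nu_i$ channels. Generate this choice by running the clock until one of their processes has a point. By the first claim of Lemma~\ref{lem:deficiency}, every channel with fewer than $M$ visitors is among these $\nu_i$ channels. Hence none of the first $M$ points of a process is skipped.
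\end{IEEEproof}

\begin{lemma}
\label{lem:J}
(a) Let $M$ be fixed, $K\to\infty$ and $\ell=\ln K$. Then w.h.p.\ $\ell/2\le\tau\le2\ell$ and $\dc(\ell/3)\ge\sqrt K$. If w.h.p.\ $\ell/5\le\lambda_0\le\ell/3$, then $J\Rightarrow\Theta$.

(b) Let $K$ be fixed, $M\to\infty$ and $t_0=1$. Then w.h.p.\ $T'>1$. Moreover, $|\late|=O_P(\sqrt M)$ and $J=\frac12\ln M+O_P(1)$.
\end{lemma}
\begin{IEEEproof}
(a) The number of processes with no point by time $\lambda$ is binomial with mean $Ke^{-\lambda}$, and $K\Pr(P_1(2\ell)<M)\to0$. This gives the first assertions.

Let $\tau_1>\cdots>\tau_K$ be the ordered $M$-th points of the processes, and put $\tau_{K+1}=0$. The hazard rate of an $M$-th point is $\theta(\lambda)=\Pr(P_1(\lambda)=M-1\mid P_1(\lambda)<M)$, which tends to one as $\lambda\to\infty$. The cumulative hazard maps the $M$-th points to independent unit exponentials. Their spacings give $\int_{\tau_{j+1}}^{\tau_j}\theta=E_j/j$, with independent unit exponentials $E_j$.

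Fix $j$. W.h.p.\ $\tau_{j+1}\ge\ell/2$. Given $\tau_{j+1}$, the $j$ unfinished processes all have exactly $M-1$ points at that time with probability $\theta(\tau_{j+1})^j$. Hence the interval $[\tau_{j+1},\tau]$ contributes $\sum_{i\le j}E_i/i^2+o_P(1)$ to $J$. Since $\dc\ge i$ on $(\tau_{i+1},\tau_i)$, the rest contributes w.h.p.\ at most $2\sum_{i>j}E_i/i^2$. Now let $j\to\infty$.

(b) Put $Z_k=(P_k(M)-M)/\sqrt M$. These variables are independent and asymptotically standard normal. Uniformly for bounded $s$,
\[
P_k(M+s\sqrt M)=M+(s+Z_k)\sqrt M+o_P(\sqrt M).
\]
The $N$ visits of iteration 1 have $\nu_i=K$, so $\lambda_0$ is the $N$-th point of the superposed processes. Hence $\lambda_0$ and $\tau$ are both $M+O_P(\sqrt M)$, and $|\late|=O_P(\sqrt M)$.

Let $\lambda_1$ be the first time from $\lambda_0$ onward at which at most one process has fewer than $M$ points. Then
\[
\dc(\lambda_1)/\sqrt M=\min(\bar Z,Z_{(2)})-Z_{(1)}+o_P(1),
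\]
where $\bar Z$ is the mean of the $Z_k$ and $Z_{(1)}\le Z_{(2)}$ are the two smallest. The limit in law is almost surely positive. Thus w.h.p.\ $T'>1$, and $[\lambda_0,\lambda_1]$ contributes $O_P(1)$ to $J$. After $\lambda_1$ the deficiency falls by one at unit rate. This contributes $\sum_{j\le\dc(\lambda_1)}E_j/j=\frac12\ln M+O_P(1)$.
\end{IEEEproof}

\subsection{Levels of the Links with Many Channels}
\label{sec:levels}
We now work under the assumptions of Theorem~\ref{thm:main}(a). Since $\eb$ is only an upper bound, we may take $\eb=K^{-\gamma}$. Put $\ell=\ln K$ and $\alpha=g'(\ell)$. By~\eqref{eq:g},
\begin{equation}
\label{eq:slow}
\alpha\ge g'(1)/\ell,\qquad \alpha\le g'\le O(\alpha\ell)\ \text{ on }[0,\ell],\qquad
g'(y)=(1+o(1))\alpha\ \text{ for }|y-\ell|\le20\sqrt\ell .
\end{equation}
In particular, $\eb\ell=o(\alpha)$. W.h.p.\ all $X_{nk}\le3\ell$, and then all bids before time $T'$ are $O(\ell)$.

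The variables $Y_{nk}=Ke^{-X_{nk}}$ are uniform on $[0,K]$. We have $q_{nk}=G(Y_{nk})$ for the decreasing function $G(x)=g(\ell-\ln x)$. Before time $T'$ some block is free, so we can write $u_n=G(x_n)$ with $0<x_n<K$. The \emph{position} $x_n$ is nondecreasing in time. Link $n$ has reached $r_n(x_n)$ channels, where
\[
r_n(x)=\#\{k:Y_{nk}\le x\}
\]
is binomial with mean $x$. Fix $0<\eta\le1/2$, and let $L_n$ be the least $L\ge1/\eta$ such that $|r_n(x)-x|\le\eta x$ for all $x\in(L,K]$. Chernoff bounds at the integers show that the i.i.d.\ variables $L_n$ have an exponential tail, uniformly in $K$. Thus w.h.p.\ $\max_nL_n\le\ell^2$ and $\sum_nL_n=O(N)$. For all $x$,
\begin{equation}
\label{eq:rx}
r_n(x)\le2(x+L_n),\qquad x\le2r_n(x)+L_n .
\end{equation}
Since $\nu_i\le K$ and w.h.p.\ $\tau\le2\ell$, the law of large numbers for the $\xi_i$ shows that w.h.p.\ at most $3K\ell$ visits have $d_i\ge1$. With $R\le V+N$ and~\eqref{eq:rx}, we obtain w.h.p.
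\begin{equation}
\label{eq:mass}
R^*\le4K\ell,\qquad \sum_nx_n(T'-1)=O(K\ell).
\end{equation}

The length of the auction is determined by the last $O_P(K)$ of these visits. We therefore need to control exceptional links to within $o(K)$, which is much finer than~\eqref{eq:mass}. The next three lemmas do this. Put $\bar x=e^{15\sqrt\ell}$, and call link $n$ \emph{deep} if $x_n(T'-1)\ge\bar x$.

\begin{lemma}
\label{lem:deep}
W.h.p.\ the positions of the deep links at time $T'-1$ sum to at most $K/\ell^2$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:deep}.
\end{IEEEproof}

By Lemma~\ref{lem:deep} and~\eqref{eq:rx}, w.h.p.\ $\nu_i=(1-o(1))K$ uniformly over the visits with $d_i\ge1$. Let $t_0$ be the first time with $V\ge K\ell/4$. Then $V(t_0)\le K\ell/4+N$, so Lemmas~\ref{lem:embed} and~\ref{lem:J}(a) give w.h.p.
\begin{equation}
\label{eq:t0}
t_0<T',\qquad \ell/5\le\lambda_0\le\ell/3,\qquad d(t_0)\ge\sqrt K .
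\end{equation}

\begin{lemma}
\label{lem:shallow}
Only $o_P(K)$ links have $x_n(t_0)\le L_n+4$. All but $o_P(K)$ channels have $p_k\ge\alpha$ at every time from $t_0$ onward. In particular, $D_{t_0+1}=o_P(K)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:shallow}.
\end{IEEEproof}

\begin{lemma}
\label{lem:pending}
The largest number of pending links at a time in $[t_0,T')$ is $o_P(K)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:pending}.
\end{IEEEproof}

\subsection{Proof of the Main Theorem}
Both parts use the following standard observation. Suppose that at each step a cap $c\in[0,\infty]$ is chosen from the past, a fresh unit exponential $E$ is drawn, and two counters increase by
\begin{equation}
\label{eq:cap}
\Delta H=\min(E,c),\qquad \Delta R=\mathbf 1\{E\le c\}.
\end{equation}
By memorylessness, $R$ is a unit-rate Poisson process evaluated at $H$. Also, $\Delta R-\Delta H$ has conditional mean zero, and its conditional variance $1-e^{-c}$ equals the conditional mean of $\Delta R$.

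\subsubsection{Many channels}
By~\eqref{eq:t0}, w.h.p.\ $D_t\ge\sqrt K$ for $t\le t_0$. Then~\eqref{eq:conserve} and~\eqref{eq:mass} give
\[
\sum_{t\le t_0}\eps_t\le\Phi(t_0)/\sqrt K=O(\sqrt K\ell^2)=o(\alpha K).
\]
The error in~\eqref{eq:SPsi} is $O(\eb K\ell)=o(\alpha K)$. Therefore $S=I[\Psi]+o_P(\alpha K)$.

A change of variables gives $\Psi=\alpha M\sum_n\int_0^{x_n}\psi_n(x)\,dx$. We compare this with $H=\sum_n\int_0^{x_n}h_n(x)\,dx$, where
\begin{equation}
\psi_n(x)=\frac{(Mr_n(x)-1)^+}{Mx}\cdot\frac{g'(\ell-\ln x)}{\alpha},\qquad
h_n(x)=\frac{K-r_n(x)}{K-x}.
\end{equation}
Split the movement of each link during $[t_0,T')$ into three ranges.
\begin{itemize}
\item For $L_n<x\le\bar x$, we have $|\psi_n-h_n|\le3\eta h_n$ for large $K$. This follows from~\eqref{eq:slow}, the definition of $L_n$, and $x\ge1/\eta$.
\item For $x>\bar x$, we have w.h.p.\ $\psi_n+h_n=O(\ell)$ along the movement. By Lemma~\ref{lem:deep}, this range contributes $O(K/\ell)$ in total.
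\item By Lemma~\ref{lem:shallow}, only $o_P(K)$ links move in the range $x\le L_n$. When $L_n\le\ell^2$, such a link contributes at most
\[
\int_0^{L_n}2\Big(1+\frac{r_n(x)}x\Big)dx\le2L_n+4L_n\ln^+\frac{L_n}{\min_kY_{nk}} .
\]
The right side has a bounded second moment, because $\Pr(\min_kY_{nk}\le y)\le y$. By the Cauchy--Schwarz inequality, the total is $o_P(K)$.
\end{itemize}
Since the weights in $I$ lie in $(0,1]$,
\begin{equation}
\label{eq:PsiH}
\Big|\frac{I[\Psi]}{\alpha M}-I[H]\Big|\le3\eta I[H]+o_P(K).
\end{equation}

Next, reveal each $Y_{nk}$ only when link $n$ reaches $k$. Given the past, the unrevealed values of link $n$ are independent and uniform on $(x_n,K)$, so $h_n$ is the hazard rate of the smallest one. A raise moves $x_n$ to this smallest value or to a cap determined by the revealed profits, whichever comes first. The initial revelation of the best channel is such a step with no cap. Hence $(H,R)$ evolves as in~\eqref{eq:cap}. By~\eqref{eq:mass} and Doob's inequality, $\max_{t<T'}|R-H|=O_P(\sqrt{K\ell})$. Using~\eqref{eq:abel}, and then~\eqref{eq:RV} with Lemma~\ref{lem:pending}, we get
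\begin{equation}
\label{eq:HV}
I[H]=I[R]+o_P(K)=\sum_{i\in\late}\frac1{d_i}+o_P(K).
\end{equation}

The partial sums of the first $3K\ell$ variables $\xi_i-1$ are uniformly $O_P(\sqrt{K\ell})$. Summation by parts therefore lets us replace $1/d_i$ by $\xi_i/d_i$ in~\eqref{eq:HV}. Since $\nu_i=(1-o(1))K$ and $J=O_P(1)$, \eqref{eq:J} yields $I[H]=KJ+o_P(K)$. As $\eta$ is arbitrary in~\eqref{eq:PsiH}, we conclude that $S/(\alpha N)=J+o_P(1)$. Part (a) now follows from~\eqref{eq:t0} and Lemma~\ref{lem:J}(a).

Each error above is bounded term by term or by an oscillation over $[t_0,T')$. The estimates thus hold simultaneously for all starting times $t_1\in[t_0,T')$. Writing $\lambda(t_1)$ for the clock at time $t_1$, we have uniformly
\begin{equation}
\label{eq:uniform}
\frac1{\alpha N}\sum_{t_1<t\le T}\eps_t=\int_{\lambda(t_1)}^\tau\frac{d\lambda}{\dc(\lambda)}+o_P(1).
\end{equation}

\subsubsection{Many time slots}
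Take $t_0=1$. Since $R^*\le NK$, \eqref{eq:SPsi} gives $S=I[\Psi]+O(M)$. Let $\kappa_n$ be the gap between the best and second-best channels of link $n$. Let $\kappa_n'$ be the gap between its best and third-best channels, with $\kappa_n'=\infty$ if $K=2$. Put $\omega=(\ln M)^{1/4}$ and $\bar s=\omega/\sqrt M$.

We first show that w.h.p.\ all depths at time $T'-1$ are at most $\bar s$. Suppose that a link with best channel $k$ has a larger depth. Then $p_k>\bar s-\eb>0$ by~\eqref{eq:cs1}, and the $M$ holders of $k$ have depth above $\bar s/2$ by~\eqref{eq:cs2}. At most $|\late|=O_P(\sqrt M)$ of these holders have a different best channel. There are $M+O_P(\sqrt M)$ links with best channel $k$, so all but $O_P(\sqrt M)$ of them have depth above $\bar s/2$. On the other hand, w.h.p.\ at least $\rho_K\omega\sqrt M/4$ of them have $\kappa_n<\bar s/2$. A link with both properties has made a second visit. Since $\omega\to\infty$ and $|\late|=O_P(\sqrt M)$, the supposed event has probability $o(1)$.

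Since $f$ is bounded, $O_P(\omega\sqrt M)$ links have $\kappa_n\le\bar s$, and $O_P(\omega^2)$ links have $\kappa_n'\le\bar s$. Define
\[
A=\sum_n\min(s_n,\kappa_n),\qquad \hat R=\#\{n:s_n\ge\kappa_n\},\qquad \hat H=\sum_n\Lambda\big(\min(s_n,\kappa_n)\big),
\]
where $\Lambda$ is the cumulative hazard of $\kappa_n$. Only links with $\kappa_n\le\bar s$ contribute to $\Psi-(M-1)A$, each at most $N\bar s$. Thus, uniformly before time $T'$,
\[
\Psi=(M-1)A+O_P(M\omega^2),\qquad R=N+\hat R+O_P(\omega^2).
\]
On $[0,\bar s]$ we have $\Lambda'=(1+o(1))\rho_K$. By~\eqref{eq:abel},
\begin{equation}
\label{eq:Sb}
S=(1+o_P(1))\frac M{\rho_K}I[\hat H]+o_P(M\ln M).
\end{equation}

Reveal the label of each link's best channel at the start; it is independent of $\kappa_n$. Reveal the link's values only when it reaches its second channel. Until then, its bids disclose only that $\kappa_n>s_n$. Hence $(\hat H,\hat R)$ evolves as in~\eqref{eq:cap}.

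We now bound the number of pending links at a time $t\in[1,T')$. Apart from the $O_P(\omega^2)$ links with $\kappa_n'\le\bar s$, a pending link has $s_n=\kappa_n$ and has visited only its best channel $k$. If it is assigned, then $|\kappa_n-p_k|\le\eb$ by Lemma~\ref{lem:basic}. By a binomial tail bound and a union bound, w.h.p.\ every subinterval of $[0,\bar s]$ of length at most $2\eb$ contains $O(\ln N/\ln\ln N)$ gaps. This bounds the number of assigned pending links at all times.

If the link is unassigned, then either it was assigned and pending at time $t-1$, or it reached its second channel in iteration $t$. For $M\ge2$, a first raise leaves the level unchanged. So every raise increases a depth by at most $\eb$, and $\hat H$ grows by $O(N\eb)=O(1)$ per iteration. Also, $\hat H\le N$ before time $T'$. W.h.p.\ a unit-rate Poisson process has $O(\ln N/\ln\ln N)$ points in every subinterval of $[0,N]$ of bounded length. Therefore~\eqref{eq:RV} applies with $B=o_P(\ln M)$, and
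\[
I[\hat R]=\sum_{i\in\late}\frac1{d_i}+o_P(\ln M).
\]

The martingale $\sum(\xi_i-1)/(\nu_id_i)$, taken over the visits in $\late$, has conditional variances at most $1/(\nu_id_i)$. Stop it when $\sum1/(\nu_id_i)$ exceeds $\ln M$. Its maximum modulus is then $O_P(\sqrt{\ln M})$. By~\eqref{eq:J} and Lemma~\ref{lem:J}(b), w.h.p.\ it is not stopped, and $\sum_{i\in\late}1/(\nu_id_i)=\frac12\ln M+o_P(\ln M)$. All but $O_P(\omega^2)$ visits in $\late$ have $\nu_i=K-1$. Hence
\[
I[\hat R]=\tfrac12(K-1)\ln M+o_P(\ln M).
\]
Finally, consider the martingale with increments $(\Delta\hat R-\Delta\hat H)/d(t-1)$, indexed by the raises in iterations $2,\ldots,T'$. Stop it when $\sum\Delta\hat R/d(t-1)$ exceeds $K\ln M$. By~\eqref{eq:cap}, its variance is at most $K\ln M+1$, and w.h.p.\ it is not stopped before iteration $T'$. Doob's inequality gives $I[\hat H]=I[\hat R]+O_P(\sqrt{\ln M})$. Substituting in~\eqref{eq:Sb} proves part (b). \hfill$\blacksquare$

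\section{Consequences for the Design of the Coordination Phase}
\label{sec:design}
\subsection{The Gain from $\eps$-Scaling}
Call a run \emph{certified} if every final winning bid was placed with the smallest step $\eps^*$. This is the property used in the proof of~\cite[Lemma 8]{BWL}, which takes the slack of every link to be $\eps^*$. With quantizer cells of width $\eps^*$, it bounds the loss in total QoS by $2N\eps^*$. Put
\[
T^\circ=N g'(\ln K)/\eps^* .
\]
By Theorem~\ref{thm:main}(a), the constant schedule $\eps_t=\eps^*$ has $T/T^\circ\Rightarrow\Theta$.

\begin{corollary}
\label{cor:scaling}
Under the assumptions of Theorem~\ref{thm:main}(a), let the steps be nonincreasing.
\begin{enumerate}
\item[(i)] If the schedule is deterministic and the run is certified w.h.p., then $T/T^\circ\Rightarrow\Theta$.
\item[(ii)] If the schedule is deterministic and the run is certified with probability at least $1-\delta-o(1)$, where $0<\delta<1$, then $\liminf\Pr(T/T^\circ>y)\ge\Pr(\Theta>y+y_\delta)$ for $y>0$. Here $y_\delta$ is the $\delta$-quantile of $\Theta$.
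\item[(iii)] If the schedule is adaptive and the run is certified w.h.p., then $\liminf\Pr(T/T^\circ>y)\ge e^{-y}$ for $y>0$. Hence $\liminf\Ep[T]/T^\circ\ge1$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For a deterministic schedule, let $\sigma\alpha N$ be the sum of all its steps that exceed $\eps^*$. The bids of the last iteration all win, so a certified run has $\eps_T=\eps^*$ and $S>\sigma\alpha N$. The distribution function of $\Theta$ is continuous and strictly increasing on $[0,\infty)$. Theorem~\ref{thm:main}(a) therefore gives $\sigma\to0$ in case (i), and $\limsup\sigma\le y_\delta$ in case (ii). Both claims follow from $S-\sigma\alpha N\le\eps^*T\le S$.

For (iii), let $t'$ be the last iteration with a step above $\eps^*$, or zero if there is none. It is a stopping time, because each step is chosen from the past. In a certified run, all $N$ links raise a bid after $t'$. By Lemmas~\ref{lem:deficiency} and~\ref{lem:shallow}, only $o_P(K)$ raises occur after $T'$. Thus w.h.p.\ $t_1=\max(t_0,t')<T'$. On this event, the integral in~\eqref{eq:uniform} is at least the time after $\lambda(t_1)$ that $\dc$ spends at the value one. By the strong Markov property, this time is a unit exponential. The left side of~\eqref{eq:uniform} is at most $T/T^\circ$. The bound on the mean follows from Fatou's lemma.
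\end{IEEEproof}

The corollary applies to the schedule~\eqref{eq:schedule} whenever $\dm\le N^{-\gamma}$, for every choice of $\zeta=\zeta(N)$. The convergence time stays proportional to $1/\eps^*$. From~\eqref{eq:theta}, $y_{0.01}\approx0.39$, so tolerating one percent of uncertified runs saves less than a quarter of $\Ep\Theta\approx1.64$. Even a controller that sees every bid cannot bring the mean below $1$. These statements concern the guarantee. We do not prove a lower bound on the QoS actually lost in an uncertified run.

\subsection{The Length of the Coordination Phase}
Take the Shannon rate in nats, a fixed $\dm$, and the constant step $\eps^*=\dm/(8N)$. Theorem~\ref{thm:main} gives
\begin{equation}
\frac{\dm\ln N}{8N^2}\,T\Rightarrow\Theta\quad(M\text{ fixed}),\qquad
\frac{\dm}{N^2\ln N}\,T\to\frac{4(K-1)}{K\rho_K}\quad(K\text{ fixed}).
\end{equation}
Serving more links by adding time slots thus takes order $\ln^2N$ times as many iterations as serving them by adding independently fading channels. In the first regime $T$ does not concentrate. By~\eqref{eq:theta}, a phase of $T^\circ\ln(2/\delta)$ iterations is too short with asymptotic probability at most $\delta$.

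For arbitrary values in $[0,\bar q]$, \cite[Lemma 5]{BWL} gives $T\le(8+o(1))N^3\bar q/\dm$. The order of this bound cannot be improved.

\begin{proposition}
Let $K=2$, $M\ge2$ and $\eb<\bar q$. Suppose that $M+1$ links have values $(\bar q,0)$ and the other $M-1$ links have values $(0,\bar q)$. Then $S\ge M(M-1)\bar q-14M^2\eb$.
\end{proposition}
\begin{IEEEproof}
We have $\Psi(1)=0$, and $d=1$ from time 1 until a link of the first type visits channel 2. At time $T'-1$ this link has level zero, so $p_1\ge\bar q-\eb$ by~\eqref{eq:cs1}. The $M$ holders of channel 1 are of the first type by Lemma~\ref{lem:deficiency}, and have level at most $2\eb$ by~\eqref{eq:cs2}. With $t_0=1$, we get $I[\Psi]=\Psi(T'-1)\ge M(M-1)(\bar q-2\eb)$. Apply~\eqref{eq:SPsi} with $R^*\le4M$.
\end{IEEEproof}

With the constant step $\eps^*$, this gives $T\ge(2-o(1))N^3\bar q/\dm$. With the schedule~\eqref{eq:schedule} we have $S\le\eps^*T+\dm/(4(1-\zeta))$. Hence $T=\Omega(N^3\bar q/\dm)$ for fixed $\zeta$ and $\bar q\ge4\dm$.

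\section{Conclusion}
\label{sec:conclusion}
We determined the convergence time of the auction with private bids on i.i.d.\ Rayleigh channels, both with many channels and with many time slots. With many channels, the sum of the steps has the same limit law for all schedules with polynomially small steps. Scaling within a single run can then improve the time of a certified auction by at most a constant factor, and a preset schedule does not improve it to first order. The analysis does not cover initial steps of constant size, coarsely quantized QoS values, or the regime in which $K$ and $M$ grow together. With few channels, it also leaves open the gain from steps much larger than $1/N$.

\appendices
\section{Proof of Lemma~\ref{lem:deep}}
\label{app:deep}
A link at a large position makes many channels expensive, and their holders must be at large positions too. We show that this multiplies the sum of the positions from one scale to the next.

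Call channel $k$ \emph{ordinary} if $Y_{nk}\ge1$ for all $n$. This has probability $(1-1/K)^N\to e^{-M}$, so w.h.p.\ the number $K'$ of ordinary channels is at least $e^{-M}K/2$. Condition on the set of ordinary channels. Their entries $Y_{nk}$ are independent and uniform on $[1,K]$. By Chernoff bounds, there is a constant $c>0$ such that w.h.p.\ every link has at least $cz$ ordinary channels with $Y_{nk}\le z$, for every $z\in[\ell^3,K]$.

The links rank the ordinary channels by independent uniform permutations. Choose a prefix of each ranking, with length zero or at least $\ell^2$, and with total length $m\le K'/100$. We claim that w.h.p.\ every such family covers at least $m/2$ channels. For fixed lengths, expose the entries one at a time. Each repeats an earlier channel with conditional probability at most $m/(K'-m)\le1/99$. The probability of at least $m/2$ repeats is therefore at most $2^m99^{-m/2}\le4^{-m}$. There are at most $(NK+1)^{m/\ell^2}=e^{o(m)}$ choices of lengths with total $m$. Summing over $m\ge\ell^2$ proves the claim.

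Work at time $T'-1$, on these events and on~\eqref{eq:mass}. Put
\[
y_i=e^{i\sqrt\ell},\qquad \mu_i=\sum_nx_n\mathbf 1\{x_n\ge y_i\}.
\]
Fix $1\le i\le13$ and $y\in[y_i,y_{i+1}]$. For each link with $x_n\ge y_{i+2}$, put $z_n=x_n/(ey)\ge\ell^3$ and take the prefix of length $\lceil cz_n\rceil$. The total length is $o(K)$ by~\eqref{eq:mass}. Hence these prefixes cover at least $c\mu_{i+2}/(2ey)$ channels.

If $k$ lies in the prefix of $n$, then~\eqref{eq:cs1} and the concavity of $g$ give
\[
p_k\ge G(z_n)-G(eyz_n)-\eb\ge G(1)-G(ey)-\eb>0 .
\]
So $k$ has a holder $n'$. Since $k$ is ordinary, \eqref{eq:cs2} gives
\[
u_{n'}\le G(1)-p_k+\eb\le G(ey)+2\eb\le G(y),
\]
where the last step uses $G(y)-G(ey)\ge\alpha$. Distinct channels have distinct holders. Thus at least $c\mu_{i+2}/(2ey)$ links have position at least $y$, and
\[
\mu_i\ge\int_{y_i}^{y_{i+1}}\#\{n:x_n\ge y\}\,dy\ge\frac{c\sqrt\ell}{2e}\,\mu_{i+2}.
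\]
Seven applications yield $\mu_{15}=O(\ell^{-7/2}\mu_1)=O(K\ell^{-5/2})$, which proves the lemma.

\section{Proof of Lemma~\ref{lem:shallow}}
\label{app:shallow}
Here we use prefixes of the links' rankings of all $K$ channels. Fix $0<\delta<1$ and an integer $C$. There are at most $(e(C+1))^{N}$ choices of prefix lengths with total $CK$. For given lengths, the prefixes avoid a given set of at least $\delta K$ channels with probability at most $(1-\delta)^{CK}$. There are at most $2^K$ such sets. If $C$ is large enough, then w.h.p.\ every family of total length at least $CK$ covers all but $\delta K$ channels.

Fix $z\ge e$ and work at time $t_0$. For each link with $x_n>z^3L_n$, take the prefix $\{k:Y_{nk}\le x_n/z^3\}$. Its length is at least $x_n/(2z^3)$. By~\eqref{eq:rx} and $R(t_0)\ge K\ell/4$, w.h.p.\ $\sum_nx_n\ge K\ell/8-O(N)$. The total length is therefore $\Omega(K\ell)$, and all but $\delta K$ channels are covered. By~\eqref{eq:cs1} and~\eqref{eq:slow}, a channel in the prefix of $n$ has
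\[
p_k\ge G(x_n/z^3)-G(x_n)-\eb\ge3\alpha\ln z-\eb\ge\alpha .
\]
This bound persists at later times, because levels never increase. A channel with positive price is full. Since $\delta$ is arbitrary, the claims about the prices and $D_{t_0+1}$ follow.

W.h.p.\ at most $2N/z$ channels have $\min_nY_{nk}<1/z$. By~\eqref{eq:cs2}, the $M$ holders of any other covered channel have level at most
\[
G(1/z)-3\alpha\ln z+2\eb\le G(z),
\]
since $G(1/z)-G(z)=(2+o(1))\alpha\ln z$. Hence w.h.p.\ at most $M(\delta K+2N/z)$ links have $x_n<z$. Any other link with $x_n\le L_n+4$ has $L_n\ge z-4$. The expected fraction of such links is exponentially small in $z$. Letting $z\to\infty$ and $\delta\to0$ completes the proof.

\section{Proof of Lemma~\ref{lem:pending}}
\label{app:pending}
Almost every price is fixed by a near-tie for some link, which accounts for about $K$ near-ties. Each assigned pending link supplies one more. We show that $K$ prices cannot produce substantially more than $K$ near-ties. All estimates are uniform in $t\in[t_0,T')$.

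Call link $n$ a \emph{witness} for channel $k$ at time $t$ if it has visited $k$, holds no slot of $k$, and satisfies
\begin{equation}
\label{eq:witness}
u_n\le q_{nk}-p_k+4\eb .
\end{equation}
We claim that all but $o_P(K)$ channels have a witness. By Lemma~\ref{lem:shallow}, we may assume that $p_k\ge\alpha$. Let $t'\le t$ be the last iteration in which a slot of $k$ received a new holder.

If $t'=1$, the holders of $k$ have raised a bid only once and have reached at most two channels. By~\eqref{eq:rx} they have $x_n\le L_n+4$, so this case covers $o_P(K)$ channels. If $t'\ge2$, the new holder's bid is at least $p_k$. By Lemma~\ref{lem:basic}, its previous bid on this slot was at least $p_k-2\eb>0$. The slot therefore had a holder $n$, whose bid was at least $p_k-3\eb$. Link $n$ was displaced in iteration $t'$ and has held no slot of $k$ since. Applying~\eqref{eq:cs2} at time $t'-1$ and using the monotonicity of $u_n$ gives~\eqref{eq:witness}. This proves the claim.

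For a vector $\pi\ge0$, put $w_n=\max_k(q_{nk}-\pi_k)$, and let $k_n$ be the maximizing channel. Call $(n,k)$ a \emph{near-tie for $\pi$} if
\[
w_n\ge G(e\bar x),\qquad k\ne k_n,\qquad \min\big\{|q_{nk}-\pi_k-w_n|,\ |q_{nk}-w_n|\big\}\le6\eb .
\]
Obtain $\pi$ by rounding the prices at time $t$ down to multiples of $\eb$. Then $u_n\ge w_n-2\eb$ by~\eqref{eq:cs1}. If $n$ holds or witnesses $k$, then~\eqref{eq:cs2} or~\eqref{eq:witness} gives $u_n\le q_{nk}-\pi_k+4\eb$. Hence $|q_{nk}-\pi_k-w_n|\le6\eb$ and $|u_n-w_n|\le4\eb$. If in addition $n$ is not deep, then $w_n\ge G(\bar x)-4\eb\ge G(e\bar x)$. If an assigned link is pending on a channel $k$, then $|q_{nk}-w_n|=|u_n-w_n|\le4\eb$.

The channels that a link holds, witnesses and is pending on are distinct, and at most one of them is $k_n$. An assigned link that is not deep thus has at least as many near-ties as channels that it witnesses, and one more if it is pending. An unassigned link that is not deep has at most one near-tie fewer than the number of channels it witnesses. There are $o_P(K)$ unassigned or deep links. By Lemma~\ref{lem:deep} and~\eqref{eq:rx}, the deep links witness $o_P(K)$ channels. Therefore, for fixed $\delta>0$, w.h.p.\ any time with at least $2\delta K$ pending links yields a vector $\pi$ with at least $(1+\delta)K$ near-ties.

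It remains to exclude such vectors. Since the prices are w.h.p.\ $O(\ell)$, the vector $\pi$ lies in a deterministic set of size
\[
\big(O(\ell/\eb)\big)^K=K^{(\gamma+o(1))K}.
\]
Fix $\pi$ in this set and condition on all $w_n$ and $k_n$. The remaining values are independent, and $q_{nk}$ is conditioned only on $q_{nk}\le w_n+\pi_k$. When $w_n\ge G(e\bar x)$, this event has probability at least $1-e\bar x/K\ge1/2$. A near-tie requires $q_{nk}$ to lie in one of two intervals of length $12\eb$ above $G(e^2\bar x)$. On these intervals $f\le K^{-1+o(1)}$ by~\eqref{eq:density}.

The near-ties are thus conditionally independent events whose probabilities sum to at most $NK\cdot\eb K^{-1+o(1)}=K^{1-\gamma+o(1)}$. At least $m=\lceil(1+\delta)K\rceil$ of them occur with probability at most
\[
\big(eK^{1-\gamma+o(1)}/m\big)^m=K^{-(\gamma-o(1))(1+\delta)K}.
\]
The union bound over $\pi$ tends to zero, which proves the lemma.

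\end{document}
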